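# The Price of an Unknown Value in Minimax Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimax-optimal policy guarantees that the total discounted cost never exceeds the minimax value. An agent that is still learning may break this guarantee. We count the trials in which it does so, by any amount, in a finite Markov decision process with a fixed starting state. If there are $p$ stationary policies, the best worst-case bound on the expected count is exactly $p-1$. With $n$ states and at most two actions per state, this gives a lower bound of $2^{n-2}-1$ for $\hat Q$-learning and for every other learner. The hard domains have many, very improbable cost values. In contrast, an agent that is told the minimax value can keep the count polynomial in the numbers of states and actions. This bound is independent of the probabilities, the costs, the discount factor and the number of trials, and it holds against an adversary. Its algorithm is not computationally efficient. A polynomial bound also holds without knowledge of the value if either the transitions or the costs are deterministic.

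## 1 INTRODUCTION

In *Reinforcement Learning* (RL), an agent has to act before it knows the consequences of its actions. We use the model of Heger (1994), a *Markov decision process* (MDP) with a finite set $S$ of states and a finite nonempty set $A(i)$ of actions in each state $i$. Action $a$ leads from $i$ to $j$ with probability $P_S(i,a,j)$. The *transition* $e=(i,a,j)$ then produces an immediate cost, drawn afresh from a distribution that depends only on $e$. Costs lie in a countable, bounded set $C$ of nonnegative numbers and are discounted by $\gamma\in(0,1)$.

Let $E$ be the set of transitions of positive probability, and let $c(e)$ be the supremum of the costs that $e$ can produce. We write
$$n:=|S|,\qquad M:=|E|,\qquad p:=\prod_{i\in S}|A(i)|.$$
Thus $p$ is the number of stationary policies. We assume $p\ge2$, so that $M\ge2$. Note that $n\le M$ and $\ln p\le M$.

The *minimax criterion* judges a policy by the essential supremum of its total discounted cost, called its *max-value*. We need two facts (Heger, 1994, Theorems 1 and 3). The max-values of a stationary policy $\pi$ satisfy
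$$V^\pi(i)=\max_{j:\,(i,\pi(i),j)\in E}\big[c(i,\pi(i),j)+\gamma V^\pi(j)\big],\tag{1}$$
and some stationary policy minimizes the max-value among all policies.

Heger recommends this criterion for domains in which a limit on the total cost has to be kept. His $\hat Q$-learning algorithm finds optimal policies while selecting only nearly greedy actions, provided that all states keep being visited. This is a statement about the limit of learning. We ask how far it can be strengthened to a statement about the costs paid on the way: how often must the agent pay more than an optimal policy ever would?

## 2 THE PROBLEM OF OVERRUNS

In this section we define the quantity to be counted and state the results.

### 2.1 TRIALS AND OVERRUNS

Fix a starting state $i_0$, and put $V^\pi:=V^\pi(i_0)$ and $V^*:=\min_\pi V^\pi$. The agent performs *trials* $t=1,2,\dots$. Each starts in $i_0$ and is ended by the environment after finitely many steps. The *return* $R_t$ is the discounted sum of the costs of trial $t$. We call the trial an *overrun* if $R_t>V^*$.

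A *learner* is any rule, possibly randomized, that selects actions from the whole past, including the current trial. It knows $S$, the sets $A(i)$, $i_0$ and $\gamma$.

Our lower bounds hold for MDPs as defined above. Our upper bounds use only that each observed transition $e$ lies in $E$ and has a cost in $[0,c(e)]$. They therefore remain true if an adversary selects the outcomes.

### 2.2 THE OBSERVED MODEL

Let $E_t$ be the set of transitions seen before trial $t$. Let $c_t(e)$ be the largest cost seen on $e$ by then, with $c_t(e):=0$ for $e\notin E_t$. For a stationary policy $\pi$, a *$\pi$-path in $E_t$* is a finite or infinite path from $i_0$ whose transitions lie in $E_t$ and follow $\pi$. Let $V_t^\pi$ be the supremum of the discounted $c_t$-costs of these paths.

Since costs are nonnegative, iteration of (1) gives
$$V_t^\pi\le V_{t+1}^\pi\le V^\pi.\tag{2}$$
Moreover,
$$R_t\le V_{t+1}^\pi\quad\text{if trial } t \text{ follows } \pi.\tag{3}$$

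The *greedy learner* follows in trial $t$ a stationary policy $\pi_t$ that minimizes $V_t^\pi$. By (2), it always has $V_t^{\pi_t}\le V^*$.

### 2.3 THE RESULTS

**Theorem 1** *The greedy learner has at most $p-1$ overruns. Conversely, let $\gamma\in(0,1)$ and integers $a_1,\dots,a_k\ge2$ be given. Consider the MDPs with finite cost sets in which $k$ states have $a_1,\dots,a_k$ actions and two further states have one action each. For every learner, the supremum of the expected number of overruns over these MDPs, with trials of $k+1$ steps, is at least*
$$a_1\cdots a_k-1=p-1.$$

**Theorem 2** *There is a deterministic learner which, given any threshold $r\ge V^*$, has at most*
$$B=O\big(M^3n^4\log^2M\,\log p\big)$$
*trials with $R_t>r$. The implied constant is absolute.*

**Theorem 3** *Suppose that the learner is given a set $W$ of $K$ numbers that contains $V^*$.*

*(a) Some learner has at most $KB$ overruns.*

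*(b) If the numbers in $W$ are positive and $\max W/\min W<p/(p-1)$, the lower bound of Theorem 1 holds with $\min(K,p)-1$ in place of $p-1$.*

**Theorem 4** *The greedy learner has at most $M$ overruns if every transition has a deterministic cost. It has $O(M^2n^4\log^2M)$ overruns, whatever the costs, if every action has a deterministic successor.*

By Theorem 1, no learner can improve in the worst case on discarding one policy per overrun. Theorem 2 with $r=V^*$ shows that knowledge of a single number reduces this exponential count to a polynomial one. Theorem 3 connects the two cases. Up to a polynomial factor, the worst-case price is the number of candidate values, capped at $p$, so binary search among the candidates is impossible. Theorem 4 shows that an exponential count needs both random transitions and random costs.

The first sentence of Theorem 1 is immediate. After an overrun in trial $t$, (2) and (3) give $V_u^{\pi_t}>V^*$ for all $u>t$. Hence $\pi_t$ is not optimal and is never selected again.

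## 3 A LOWER BOUND FOR EVERY LEARNER

We prove Theorem 3(b). Its case $K=p$ gives the rest of Theorem 1.

### 3.1 THE DOMAIN

By discarding candidates we may assume $K\le p$, and by scaling all costs we may assume $\min W=p-1$. Then $W\subset[p-1,p)$. Choose
$$0=\eta(0)<\eta(1)<\dots<\eta(p-1)<1$$
such that $W$ consists of the first $K$ of the numbers $w(q):=p-1+\eta(q)$.

Put $b_\ell:=a_{\ell+1}\cdots a_k$, so that $b_0=p$ and $b_k=1$. Each $q\in\{0,\dots,p-1\}$ has a unique expansion
$$q=\sum_{\ell=1}^k d_\ell(q)\,b_\ell,\qquad 0\le d_\ell(q)<a_\ell .$$
We denote its leading part by
$$q_\ell:=\sum_{j<\ell}d_j(q)b_j=b_{\ell-1}\lfloor q/b_{\ell-1}\rfloor .$$

The states are $1,\dots,k$, a *last state* $k+1$, and an absorbing state $0$ without costs. Trials start in state 1. State $\ell\le k$ has the actions $d=0,\dots,a_\ell-1$. *Policy $q$* is the stationary policy that selects $d_\ell(q)$ in state $\ell$.

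All costs below are stated after discounting. That is, the immediate cost in state $\ell$ is the stated amount divided by $\gamma^{\ell-1}$. Define
$$x_q(\ell,d):=b_{\ell-1}-1+q_\ell+\eta(q_\ell+d\,b_\ell).$$
This number is nonnegative and nondecreasing in $q$.

An *MDP of stage $q$* is specified by two distributions $\mu$ and $\nu$, both with support $\{0,\dots,q\}$:

- With probability $1/2$, action $d$ in state $\ell$ leads to state $\ell+1$ at the fixed *toll* $(a_\ell-1-d)b_\ell$.
- With probability $1/2$, it *exits* to state $0$ at cost $x_J(\ell,d)$, where $J$ is drawn from $\nu$.
- The only action of the last state leads to state $0$ at a cost drawn from $\mu$.

The learner may know everything about this construction except $q$, $\mu$ and $\nu$. In an MDP of stage $q$, we say that a trial *deviates* when it first selects an action that differs from policy $q$.

**Lemma 1** *In an MDP of stage $q$, $V^*=w(q)$. Given the history up to and including a deviating action, the current trial is an overrun with probability at least $2^{-k}\min(\mu(q),\nu(q))$.*

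*Proof.* A trial that reaches the last state by the digits of $q'$ pays tolls of
$$p-1-q'.\tag{4}$$
A trial that follows policy $q$ until it arrives in state $\ell$ has paid tolls of $p-b_{\ell-1}-q_\ell$. If it now selects $d$ and exits at the worst cost $x_q(\ell,d)$, its return is
$$w(q_\ell+d\,b_\ell).\tag{5}$$

Under policy $q$, the worst return through the last state is $p-1$, by (4). The returns (5) are at most $w(q)$, with equality for $\ell=k$. So policy $q$ has max-value $w(q)$.

Consider a deviation $d$ in state $\ell$. If $d>d_\ell(q)$, then $q_\ell+db_\ell>q$. By (5), the return exceeds $w(q)$ with probability at least $\nu(q)/2$.

If $d<d_\ell(q)$, every continuation spells a number $q'<q$. Whatever actions follow, the trial reaches the last state and pays $q$ there with probability at least $2^{-k}\mu(q)$. Its return is then $p-1-q'+q\ge p>w(q)$.

In particular, every other stationary policy has a max-value above $w(q)$. Both claims follow. ∎

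### 3.2 AN EXAMPLE

| stage | optimal actions | exits of state 1 | exits of state 2 | last state | $V^*$ |
|---|---|---|---|---|---|
| 0 | 0, 0 | 3.0, 3.2 | 1.0, 1.1 | 0 | 3.0 |
| 1 | 0, 1 | 3.0, 3.2 | 1.0, 1.1 | 1 | 3.1 |
| 2 | 1, 0 | 3.0, 3.2 | 3.2, 3.3 | 2 | 3.2 |
| 3 | 1, 1 | 3.0, 3.2 | 3.2, 3.3 | 3 | 3.3 |

Figure 1: The worst costs for $a_1=a_2=2$ and $\eta(q)=q/10$. Exit costs are listed for actions 0 and 1. The tolls of these actions are 2 and 0 in state 1, and 1 and 0 in state 2.

Suppose that the true stage in Figure 1 is 3, but that each row is much rarer than the one above it. For a long time the world looks like stage 0. The learner has to settle on policy 0, since otherwise it would overrun forever in a world that really is of stage 0. Then the cost 1 appears in the last state, and the return is 4. The same happens to policies 1 and 2. All three returns exceed the true value 3.3.

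### 3.3 PROOF OF THE LOWER BOUND

Fix a learner. If it has infinitely many overruns with positive probability in some MDP of a stage $q<K$, the expected number is infinite and we are done. So assume that in each of these MDPs the number of overruns is finite almost surely.

We use Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, Theorem 12.15): for events $A_j$ adapted to a filtration $(\mathcal F_j)$, infinitely many of them occur almost surely on the event $\sum_jP(A_j\mid\mathcal F_{j-1})=\infty$. Let $A_j$ be the event that a $j$th deviating trial exists and is an overrun, and condition on the history up to its deviating action. Lemma 1 then shows that, in each of these MDPs, only finitely many trials deviate almost surely.

Fix $\delta>0$. We prove the following by induction on $q<K$:

> There are an MDP of stage $q$ and a number $T_q$ such that, with probability at least $1-4q\delta$, at least $q$ of the first $T_q$ trials have return $p$.

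For $q=0$ there is nothing to prove. Suppose that the claim holds for $q<K-1$, and call the run of the learner in that MDP the *reference run*. We make four choices, in this order.

1. Choose $T\ge \max(T_q,1)$ such that the reference run deviates after trial $T$ with probability at most $\delta$.
2. Choose $\varepsilon\in(0,1)$ with $T\varepsilon\le\delta$, and mark each trial *red* independently with probability $\varepsilon$. Let $\sigma$ be the first red trial in which the reference run reaches the last state. Then $P(\sigma\le T)\le\delta$.
3. Choose $T_{q+1}\ge T$ with $P(\sigma>T_{q+1})\le\delta$. This is possible because each trial reaches the last state with probability $2^{-k}$, whatever the actions are.
4. Choose $\varepsilon'\in(0,1)$ with $T_{q+1}\varepsilon'\le\delta$, and mark each trial *blue* independently with probability $\varepsilon'$.

Now modify the environment. In a red trial, the last state costs $q+1$. In a blue trial, an exit uses $J=q+1$. The learner does not see the marks, and each trial draws only one random cost. So the result is an MDP of stage $q+1$. Couple its run with the reference run so that they agree until a modified cost is first paid.

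With probability at least $1-4(q+1)\delta$, all of the following hold:

- the reference run has $q$ returns equal to $p$ by trial $T$;
- it has no deviation after trial $T$;
- $T<\sigma\le T_{q+1}$;
- none of the first $T_{q+1}$ trials is blue.

In this event the runs agree up to the final cost of trial $\sigma$. That trial follows policy $q$. By (4), its return in the modified run is $(p-1-q)+(q+1)=p$. This completes the induction.

In stage $K-1$ we have $V^*=w(K-1)<p$, so every return equal to $p$ is an overrun. The expected number of overruns is at least $(K-1)(1-4K\delta)$. Since $\delta$ was arbitrary, Theorem 3(b) and Theorem 1 are proved. ∎

## 4 COUNTING WITHOUT A SMALLEST INCREMENT

An observed cost may increase arbitrarily often and by arbitrarily small amounts. We therefore cannot obtain Theorem 2 by adding up the increases. This section provides a substitute.

### 4.1 PATHS AS SETS OF ITEMS

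The supremum $V_t^\pi$ is attained by a path of a simple form. To see this, let $U(i)$ be the corresponding supremum for paths from $i$. If no transition in $E_t$ leaves $i$ under $\pi$, then $U(i)=0$. Otherwise $U(i)$ is the maximum of $c_t(e)+\gamma U(j)$ over these transitions $e=(i,\pi(i),j)$. Fix a maximizing transition in each such state and follow these transitions from $i_0$. Since $U$ is bounded and $\gamma<1$, the resulting path has cost $U(i_0)$.

This path either ends without repeating a state, or enters a simple cycle at its first repetition and stays there. We call both kinds of path *lassos*.

A transition that a lasso first takes at step $h$ enters its cost with weight $\gamma^h$, or with weight $\gamma^h/(1-\gamma^b)$ if it lies on the cycle and the cycle has length $b$. Here $0\le h<n$ and $1\le b\le n$. An *item* is a pair $(e,\omega)$ of a transition $e\in E$ and one of these weights. The number of items is
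$$N\le Mn(n+1).$$

Put $y_t(e,\omega):=\omega\,c_t(e)$. For a vector $y$ and a set $P$ of items, write $y(P):=\sum_{x\in P}y(x)$. We identify a lasso with its set $P$ of items. Its cost before trial $t$ is then $y_t(P)$.

### 4.2 THE COUNTING LEMMA

**Lemma 2** *Let $X$ be a set of $N\ge2$ items, let $r\in\mathbb R$, and let $\bar y$ and $y_1\le y_2\le\cdots$ be vectors in $\mathbb R^X$. Suppose that for each $t$ in a set $\mathcal T$ there is $P_t\subseteq X$ with*
$$y_t(P_t)\le r<y_{t+1}(P_t),\tag{A}$$
$$y_{t+1}(x)\le\bar y(x)\le y_t(x)+r-y_t(P_t)\quad\text{for all }x\in P_t.\tag{B}$$
*Then $|\mathcal T|=O(N^2\log^2N)$.*

Condition (B) says that raising any single item to its reference value $\bar y(x)$ would not carry $P_t$ over the threshold.

*Proof.* It suffices to treat finite nonempty $\mathcal T$. Put
$$s_t:=r-y_t(P_t),\qquad z_t:=\bar y(P_t)-r,\qquad g_t:=\bar y-y_t .$$
For $x\in P_t$, let $I_t(x)$ be the interval $(g_{t+1}(x),g_t(x)]$. By (B) it lies in $(0,s_t]$. By (A) the lengths of the intervals belonging to $t$ add up to more than $s_t$. In particular $s_t>0$. For a fixed item, intervals belonging to different times are disjoint.

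We have $z_t=g_t(P_t)-s_t$, and (A) gives $z_t>g_{t+1}(P_t)$. Hence
$$0\le g_{t+1}(x)<z_t\le Ns_t\quad\text{for all }x\in P_t.\tag{6}$$

Let $\lambda$ be the measure $du/u$ on $(0,\infty)$, and let
$$Z:=\bigcup_{t\in\mathcal T}\big[z_t/(2N^2),\ 2Nz_t\big].$$

*Step 1.* We claim that $\sum_{x\in P_t}\lambda(I_t(x)\cap Z)\ge1/2$ for each $t\in\mathcal T$.

If $z_t\ge s_t/(2N)$, then $Z$ contains $[s_t/(2N),s_t]$, by (6). The parts of the intervals $I_t(x)$ below $s_t/(2N)$ have total length at most $s_t/2$. The remaining parts lie in $Z$ and have total length at least $s_t/2$. The density of $\lambda$ on them is at least $1/s_t$, which gives the claim.

If $z_t<s_t/(2N)$, take an interval $I_t(x)$ of length greater than $s_t/N$. Its upper end exceeds $2z_t$, and by (6) its lower end is below $z_t$. So it contains $[z_t,2z_t]\subseteq Z$, which has measure $\ln2>1/2$.

Summing over $t$ and using disjointness for each item, we obtain
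$$|\mathcal T|\le2N\lambda(Z).\tag{7}$$

*Step 2.* Let $z^{(1)}$ be the largest $z_t$. As long as possible, let $z^{(j+1)}$ be the largest $z_t$ that is at most $z^{(j)}/2$. Suppose that this selects $L$ numbers. Every $z_t$ lies in some interval $(z^{(j)}/2,z^{(j)}]$, and therefore
$$\lambda(Z)\le L\ln(8N^3).$$

Each selected number exceeds the sum of the later ones, so their $2^L$ subset sums are distinct. On the other hand, each subset sum has the form
$$\sum_{x\in X}m_x\,\bar y(x)-m\,r$$
with integers $m_x,m\in\{0,\dots,L\}$. Thus $2^L\le(L+1)^{N+1}$, which implies $L=O(N\log N)$. Together with (7), this proves the lemma. ∎

## 5 LEARNING WITH A GIVEN THRESHOLD

### 5.1 THE ALGORITHM

Given $r$, let $\Sigma_t$ be the set of stationary policies with $V_t^\pi\le r$. These sets decrease with $t$. If $r\ge V^*$, they are never empty.

For $\pi\in\Sigma_t$ and $e\in E_t$, the *tolerance* $\tau_t^\pi(e)\in[0,\infty]$ is the supremum of the amounts by which $c_t(e)$ alone could be raised while keeping $V_t^\pi\le r$. We call $\pi$ *fragile at $e$* if
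$$\big|\{\pi'\in\Sigma_t:\ \tau_t^{\pi'}(e)\le\tau_t^\pi(e)\}\big|<|\Sigma_t|/|E_t| .$$

> 1. Let $t:=1$.
> 2. Compute $\Sigma_t$ and the tolerances from $E_t$ and $c_t$.
> 3. Select a policy $\pi_t\in\Sigma_t$ that is fragile at no $e\in E_t$.
> 4. Follow $\pi_t$ for one trial, and record the transitions and costs.
> 5. Increase $t$ by one and return to step 2.

Figure 2: The Threshold Learner. Ties in step 3 are broken by a fixed order of the policies.

Step 3 is possible whenever $\Sigma_t$ is nonempty. If some policies are fragile at $e$, apply the definition to one of them with the largest tolerance. This shows that fewer than $|\Sigma_t|/|E_t|$ policies are fragile at $e$. Hence fewer than $|\Sigma_t|$ policies are fragile anywhere.

### 5.2 PROOF OF THEOREMS 2 AND 3(a)

Consider any finite block of consecutive trials in which the rule of Figure 2 is used with a fixed $r$ and with $\Sigma_t\neq\emptyset$. We bound the number of trials in the block with $R_t>r$. The argument does not need $r\ge V^*$.

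Divide the block into *epochs*, where epoch $j\ge0$ consists of the trials with
$$(1-1/M)^{j+1}p<|\Sigma_t|\le(1-1/M)^jp .$$
At most $1+M\ln p$ epochs are nonempty. Fix one, and let $u$ be its last trial.

We claim that every trial $t$ of this epoch satisfies
$$c_u(e)-c_t(e)\le\tau_t^{\pi_t}(e)\quad\text{for all }e\in E_t.\tag{8}$$
Suppose that (8) fails at $e$. Since $\pi_t$ is not fragile at $e$, at least $|\Sigma_t|/M$ policies of $\Sigma_t$ have a tolerance below $c_u(e)-c_t(e)$. The increase on $e$ alone takes their values above $r$, and other changes of the model cannot lower them. Thus $|\Sigma_u|\le(1-1/M)|\Sigma_t|$, which is impossible within one epoch.

Let $\mathcal T$ consist of the trials $t<u$ of the epoch with $R_t>r$ and $E_{t+1}=E_t$. For $t\in\mathcal T$, let $P_t$ be a lasso that attains $V_{t+1}^{\pi_t}$. It is also a $\pi_t$-path in $E_t$. By (3),
$$y_t(P_t)\le V_t^{\pi_t}\le r<R_t\le y_{t+1}(P_t),$$
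which is condition (A).

Put $\bar y:=y_u$. Then $y_{t+1}\le\bar y$. For $(e,\omega)\in P_t$, an increase of $c_t(e)$ by more than $(r-y_t(P_t))/\omega$ would make $P_t$ cost more than $r$. With (8) we obtain
$$\bar y(e,\omega)-y_t(e,\omega)\le\omega\,\tau_t^{\pi_t}(e)\le r-y_t(P_t).$$
So condition (B) holds, and Lemma 2 gives $|\mathcal T|=O(N^2\log^2N)$.

It remains to add the last trial of each epoch and the at most $M$ trials that reveal a new transition. The total is at most
$$M+(1+M\ln p)\big(1+O(N^2\log^2N)\big)=O\big(M^3n^4\log^2M\,\log p\big).$$
This bound $B$ does not depend on the length of the block, so Theorem 2 follows.

For Theorem 3(a), use in trial $t$ the smallest $r\in W$ with $r\ge\min_\pi V_t^\pi$. By (2), this threshold exists, is at most $V^*$, and never decreases. The trials thus form at most $K$ blocks with a fixed threshold. Every overrun exceeds the threshold of its block, so each block contains at most $B$ overruns. ∎

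### 5.3 DETERMINISTIC COSTS OR TRANSITIONS

We now prove Theorem 4. An overrun of the greedy learner satisfies
$$V_t^{\pi_t}\le V^*<V_{t+1}^{\pi_t},\tag{9}$$
so it changes the observed model. If costs are deterministic, it must reveal a new transition. This happens at most $M$ times.

Now let the successors be deterministic. Let $P_t$ be the unique maximal $\pi_t$-path in $E_t$. It is a lasso, and $y_t(P_t)=V_t^{\pi_t}$. For $t<u$, the maximal $\pi_u$-path in $E_t$ is an initial part of $P_u$. Greediness gives
$$y_t(P_t)\le V_t^{\pi_u}\le y_t(P_u),\qquad y_u(P_u)\le V^* .$$
Hence every item $x\in P_u$ satisfies
$$y_u(x)-y_t(x)\le y_u(P_u)-y_t(P_u)\le V^*-y_t(P_t).\tag{10}$$

Take any finite set of overruns with $E_{t+1}=E_t$. For each item $x$ that occurs in their lassos, let $u(x)$ be the last of these trials whose lasso contains $x$, and put $\bar y(x):=y_{u(x)}(x)$. Put $\bar y(x):=0$ for all other items. Discard the at most $N$ trials of the form $u(x)$.

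Each remaining trial $t$ has $t<u(x)$ for all $x\in P_t$. With $r=V^*$, condition (A) follows from (9), and condition (B) from (10). By Lemma 2 there are at most
$$M+N+O(N^2\log^2N)=O(M^2n^4\log^2M)$$
overruns in all. ∎

### 5.4 COMPARISON WITH Q̂-LEARNING

With any rule for selecting actions, $\hat Q$-learning is a learner in our sense, so Theorem 1 applies to it. With zero initial values and Heger's greedy or $\epsilon$-greedy selection, it makes no use of a threshold. Its worst-case expected count therefore remains at least $p-1$ when $V^*$ is announced. On the domains of Section 3 with two actions per decision, this is $2^{n-2}-1$, whereas the threshold learner with $r=V^*$ has polynomially many overruns.

The hard domains use many cost values, and their overruns are small relative to $V^*$. Both features are necessary. By (9), the greedy learner has at most $M|C|$ overruns. Moreover, an overrun by more than $\varepsilon$ either reveals a transition or raises some $c_t(e)$ by more than $\varepsilon(1-\gamma)$. There are thus at most $M+M\sup C/(\varepsilon(1-\gamma))$ overruns of that size. Theorems 1 to 4 describe what can be guaranteed when neither $|C|$ nor a margin $\varepsilon$ may enter the bound.

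## 6 RELATED WORK

The closest earlier result is due to Szepesvári (1997). He shows that greedy adaptive real-time dynamic programming becomes optimal in finite time under the minimax criterion. The greedy learner of Section 2.2 is a variant of this approach and of the MaxWP algorithm (Du, Wang & Huang, 2023), and is not new. Theorem 1 determines the worst-case number of overruns for this learner and shows that no other does better.

The regret bound for MaxWP depends on the smallest visitation and transition probabilities. The sample bounds of Deng, Khan & Zou (2025) for worst-path RL depend on the smallest transition probability. These works measure the max-values of policies, whereas we count returns that are actually paid. Bounding excess cost by the total increase of monotone estimates, as in Section 5.4, is familiar from minimax real-time search (Koenig, 2001). To yield a count, it needs a smallest increment. We know of no earlier polynomial bound that is free of all these numerical parameters.

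For the criterion of expectation, Bubeck, Perchet & Rigollet (2013) obtain bounded regret in bandit problems when the optimal value and a lower bound on the gaps are known. The learner's difficulty in Section 3, where a cautious action may be wrong without revealing it, resembles apple tasting (Helmbold, Littlestone & Long, 2000).

Measuring progress by the number of surviving policies follows the halving method (Littlestone, 1988). Here a failed trial need not remove a substantial fraction of the policies, which is why Lemma 2 is needed. Step 2 of its proof is a form of a lemma of Goemans, published by Radzik (1992): a positive, geometrically decreasing sequence of subset sums of $N$ numbers has length $O(N\log N)$. We derived it by the classical counting argument for distinct subset sums.

## 7 CONCLUSIONS AND FUTURE WORK

Under the minimax criterion an agent can learn while acting greedily, but in the worst case it pays $p-1$ overruns, and no other rule has a better worst-case expectation. The exponential growth comes from not knowing which guarantee is attainable. An agent that is given an attainable limit can ensure that it exceeds this limit only polynomially often, even against an adversary.

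Two questions remain open. The exponents in Theorem 2 are probably far from the best possible. Furthermore, the threshold learner enumerates all stationary policies, and we do not know whether a polynomial bound of the same kind can be achieved with polynomial computation per trial, even in acyclic domains.
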